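\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{oracle}{Oracle}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\ridge}{\lambda_{\mathrm{ridge}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\True}{\textup{\textsf{True}}}
\newcommand{\False}{\textup{\textsf{False}}}
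\newcommand{\Learn}{\mathsf{Learn}}

\title{A Short Analysis of $Q$-learning with Linear Function Approximation\\ via the Second Moment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Du, Luo, Wang and Zhang (2019) states that their algorithm, Difference Maximization $Q$-learning (DMQ), finds a near-optimal policy from polynomially many trajectories when $Q^*$ is linear, the suboptimality gap is positive and a low variance condition holds. The known analyses control the bias that imperfect roll-outs put into the regression labels.

We give a short proof by showing that there is no bias. By Cauchy--Schwarz, the low variance condition with constant $C$ forces a deterministic policy to err at a given level with probability either zero or at least $1/C$. Sufficiently accurate predictors therefore give exactly optimal roll-outs, and the returned policy is exactly optimal. The only concentration result we need is Hoeffding's inequality.

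We also show that the original statement needs a correction: as printed, with its original parameters, DMQ fails on a combination lock. Our proof covers both natural corrections. One keeps the assumptions and changes two lines of the algorithm. The other keeps the algorithm and extends the low variance condition to the policies to which the original proof applies it.
\end{abstract}

\section{Introduction}
\label{sec:intro}
$Q$-learning can cope with a large state space only if it generalizes between states, and the most basic way to generalize is to model the optimal $Q$-function as linear in known features. Du, Luo, Wang and Zhang~\cite{du2019} gave an early polynomial guarantee for this model with stochastic transitions. Their algorithm, DMQ, fits each level by regression on the returns of greedy roll-outs. It uses a Distribution Shift Error Checking (DSEC) oracle to decide whether those roll-outs can be trusted.

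The difficulty in the analysis is a feedback loop. Prediction errors at later levels cause wrong actions, wrong actions bias the labels, and biased labels cause prediction errors at earlier levels. The proof in~\cite{du2019} uses the low variance condition to keep the errors from growing around this loop. It takes six lemmas and a hierarchy of accuracy parameters, and it calls on matrix concentration, a result on random design regression and an empirical process argument. This leads to the question:
\begin{center}
\emph{Is it necessary to track the bias of the labels at all?}
\end{center}

\paragraph{Our Contributions}
We show that it is not, and obtain a short proof with a stronger conclusion.

\begin{thm}[Main Theorem (informal)]
Under the assumptions of~\cite{du2019}, DMQ with two lines repaired uses $\poly(1/\eps)$ trajectories and, with high probability, returns a policy that is exactly optimal, and in particular $\eps$-suboptimal.
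\end{thm}

The idea is the following. Follow a deterministic policy $\pi$ through level $k$ and play optimally afterwards. At level $k$, the suboptimality of this hybrid policy is just the gap $X$ of the action chosen by $\pi$. The low variance condition gives $\E[X^2]\le C(\E X)^2$, while Cauchy--Schwarz gives $(\E X)^2\le \Prob[X>0]\,\E[X^2]$. Hence
\[
\Prob[X>0]=0\qquad\text{or}\qquad \Prob[X>0]\ge 1/C .
\]
Once Markov's inequality puts the probability of a mistake below $1/C$, there are no mistakes, and the feedback loop disappears. What remains is Hoeffding's inequality and two facts of linear algebra, each proved in a few lines. The thresholds and regularizers can all be taken equal to $\eps$ or $2\eps$, and the dependence of the sample size on $\eps$ drops from $\eps^{-12}$ to $\eps^{-2}$.

The word ``repaired'' needs an explanation. The low variance condition in~\cite{du2019} concerns deterministic policies, but the printed algorithm starts from the uniformly random policy, and the proof applies the condition to policies that begin with uniformly random actions. With the printed pseudocode, assumptions and parameter values, the theorem is in fact false (Proposition~\ref{prop:lock}). In addition, a check can become outdated when a later level is refitted (Proposition~\ref{prop:stale}). We therefore prove two statements by one argument. Under the original assumptions, the theorem holds if DMQ starts from a deterministic policy and restarts a level after a failed check. For the original pseudocode, it holds if the low variance condition also covers policies that begin with uniformly random actions.

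\subsection{Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:dsec} and~\ref{sec:algo} recall the oracle and the algorithm. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:dis} comments on its scope. The complete proof is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:examples}, which the proof does not use, contains the two counterexamples.

\section{Related Work}
\label{sec:rel}
The setting, the oracle and the algorithm are due to Du et al.~\cite{du2019}. So is the plan of bounding the number of exploration policies by a determinant, a potential familiar from linear bandits~\cite{abbasi2011,dani2008}.

The only other analysis of DMQ that we know is by Wang, Wang and Kakade~\cite{wang2021}. They assume low variance for all policies, or alternatively hypercontractive features, and use these assumptions to handle regression with biased labels. Their modified algorithm has no dependence on the number of actions, an extension that we do not reprove. To our recollection it also re-enters the current level after a failed check, and we claim no novelty for that repair. Some assumption beyond linearity is needed: with exponentially many actions, there are exponential lower bounds both without a gap~\cite{weisz2021} and with one~\cite{wang2021}.

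Deterministic systems with linear $Q^*$ were treated by Wen and Van Roy~\cite{wen2013}. Using a gap to identify optimal actions exactly, level by level, is a known technique when a generative model is available~\cite{du2020good} or the dynamics are deterministic~\cite{du2020agnostic}. Our induction is closest to that of Du, Lee, Mahajan and Wang~\cite{du2020agnostic}, which combines exact labels with determinant doubling.

The inequality $(\E X)^2\le\Prob[X>0]\,\E[X^2]$ is the classical second moment method. What we add, and have not found elsewhere, is its application to a hybrid policy, which makes exact labels available in the stochastic setting of~\cite{du2019}.

\section{Preliminaries}
\label{sec:pre}
\paragraph{Notations}
Let $[H]=\{1,\dots,H\}$. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. We write $M\preceq M'$ (resp.\ $M\prec M'$) if $M'-M$ is positive semidefinite (resp.\ definite). Collections of states and of policies are multisets.

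\paragraph{Markov Decision Processes (MDPs)}
The state space, which may be uncountable, is split into levels $\cS_1,\dots,\cS_H$. The action set is $\cA=[K]$. A trajectory $s_1,a_1,r_1,\dots,s_H,a_H,r_H$ starts at a fixed state $s_1$. Transitions and rewards are random, with $r_h\ge0$ and $\sum_h r_h\le1$. For a policy $\pi$, let $\cD_h^\pi$ be the law of $s_h$, and let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected reward-to-go from $s$ and from $(s,a)$. The optimal values are $V^*$ and $Q^*$, and $\pi^*$ is the greedy policy for $Q^*$. Greedy policies break ties in favor of the smallest action, so they are deterministic.

\begin{asmp}[Low Variance Condition]\label{asmp:var}
For some $C\ge1$, every deterministic policy $\pi$ and every $h\in[H]$ satisfy
\[
\E_{s\sim\cD_h^\pi}\big[(V^*(s)-V^\pi(s))^2\big]\le C\,\Big(\E_{s\sim\cD_h^\pi}\big[V^*(s)-V^\pi(s)\big]\Big)^2 .
\]
\end{asmp}

\begin{defn}[Gaps]
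Let $\gap(s,a)=V^*(s)-Q^*(s,a)$. A policy is \emph{flawless at level $k$} if its trajectory satisfies $\gap(s_k,a_k)=0$ almost surely.
\end{defn}

As in~\cite{du2019}, we assume throughout that every positive gap is at least some $\gamma\in(0,1]$. Unrolling the Bellman equations gives, for $s\in\cS_h$,
\begin{equation}\label{eq:telescope}
Q^*(s,a)-Q^\pi(s,a)=\E\Big[\sum_{k>h}\gap(s_k,a_k)\ \Big|\ s_h=s,\ a_h=a,\ \pi\Big].
\end{equation}

\paragraph{Function Approximation}
The learner knows a feature map $\phi$ from states to $\R^d$.

\begin{asmp}\label{asmp:lin}
For each $h\in[H]$ and $a\in\cA$ there is $\theta_h^a\in\R^d$ with $Q^*(s,a)=\phi(s)^\top\theta_h^a$ on $\cS_h$.
\end{asmp}

\begin{asmp}\label{asmp:norm}
$\norm{\phi(s)}\le1$ and $\norm{\theta_h^a}\le1$ for all $s$, $h$ and $a$.
\end{asmp}

For a policy $\pi$ and a finite collection of states $D$, put
\[
\Sigma_h^\pi=\E_{s\sim\cD_h^\pi}\big[\phi(s)\phi(s)^\top\big],\qquad
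\hS(D)=\frac1{|D|}\sum_{s\in D}\phi(s)\phi(s)^\top .
\]

\section{Distribution Shift Error Checking Oracle}
\label{sec:dsec}
The oracle of~\cite{du2019} asks whether two predictors can be close on old data $D$ and far apart on new data $\widetilde D$. For linear predictors, only the difference $x$ of the two coefficient vectors matters.

\begin{oracle}[$\mathsf{DSEC}(D,\widetilde D,\eps_1,\eps_2,\lambda)$]
Answer \True{} if some $x\in\R^d$ satisfies both $x^\top(\hS(D)+\lambda I)x\le\eps_1$ and $x^\top\hS(\widetilde D)x\ge\eps_2$. Otherwise answer \False.
\end{oracle}

The three numerical parameters are positive, so rescaling $x$ shows that
\begin{equation}\label{eq:oracle}
\text{the answer is \False}\quad\Longleftrightarrow\quad \hS(\widetilde D)\prec\frac{\eps_2}{\eps_1}\big(\hS(D)+\lambda I\big).
\end{equation}

\section{Difference Maximization $Q$-learning}
\label{sec:algo}
For each level $h$, DMQ stores estimates $\hat\theta_h^a$ for $a\in\cA$, a collection $\Pi_h$ of exploration policies, and a collection $D_h$ of states. The greedy action at $s\in\cS_h$ maximizes $\phi(s)^\top\hat\theta_h^a$. Let $\pi[h,a]$ be the policy that follows $\pi$ before level $h$, plays $a$ at level $h$, and is greedy for the current estimates afterwards. A stored policy does not change when the estimates are later updated.

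\begin{algorithm}[ht]
\caption{DMQ, with parameters $\eps_s,\eps_t,\lambda_r,\ridge,N$ and initial policy $\pi_0$}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\Pi_h=\{\pi_0\}$ for all $h\in[H]$.
\For{$h=H,\dots,1$}
\State Call $\Learn(h)$.
\EndFor
\State Return the greedy policy $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Learn(h)$}
\label{alg:learn}
\begin{algorithmic}[1]
\For{$a\in\cA$}\label{line:start}
  \For{$\pi\in\Pi_h$}
    \State Run $\mu=\pi[h,a]$ for $N$ trajectories. Let $\widetilde D_k$ be their states at level $k$.
    \For{$k=H,\dots,h+1$}
      \If{$\mathsf{DSEC}(D_k,\widetilde D_k,\eps_s/|\Pi_k|,\eps_t,\lambda_r/|\Pi_k|)$ answers \True}
        \State Add $\mu$ to $\Pi_k$ and call $\Learn(k)$.\label{line:add}
        \State Start again from Line~\ref{line:start}.\label{line:restart} \Comment{repaired version only}
      \EndIf
    \EndFor
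  \EndFor
  \State Run $N|\Pi_h|$ trajectories, each with $\pi[h,a]$ for an independent uniform $\pi\in\Pi_h$.\label{line:data}
  \State From each of them record $s=s_h$ and $y=r_h+\dots+r_H$.
  \State Let $\hat\theta_h^a$ minimize the average of $(\phi(s)^\top\theta-y)^2$ plus $\ridge\norm{\theta}^2$.
\EndFor
\State Rebuild $D_h$ from $N$ fresh samples of $\cD_h^\pi$ for each $\pi\in\Pi_h$.\label{line:states}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:learn} merges Algorithms 2 and 3 of~\cite{du2019}. We consider two versions.
\begin{itemize}
\item In \emph{printed DMQ}, $\pi_0$ is uniformly random and Line~\ref{line:restart} is absent. This is the algorithm of~\cite{du2019}.
\item In \emph{repaired DMQ}, $\pi_0$ always plays action $1$ and Line~\ref{line:restart} is present.
\end{itemize}

A \emph{pass} is an execution of $\Learn(h)$ from Line~\ref{line:start} until it restarts or returns, not counting nested calls. It is \emph{complete} if it returns. In both versions the main loop descends, nested calls go only to later levels, and every change of $\Pi_k$ is followed at once by $\Learn(k)$. This gives the following freshness property.
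\begin{itemize}
\item[(F)] Whenever a pass at level $h$ is in control, the estimates $\hat\theta_k^a$ and the states $D_k$ at each level $k>h$ come from a complete pass that used the current $\Pi_k$.
\end{itemize}

\section{Provably Efficient $Q$-learning with Unbiased Labels}
\label{sec:main}
Given an accuracy $\eps$ and a failure probability $\delta$, we use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\eps_s=\lambda_r=\ridge=\eps,\qquad \eps_t=2\eps,\qquad
N=\Big\lceil \frac{8d^2B^2}{\eps^2}\ln\frac{2d^2T}{\delta}\Big\rceil,\\
\text{where}\quad B=\lceil 4d\log_2(4d/\eps)\rceil\quad\text{and}\quad T=6KB^2H^2 .
\end{gathered}
\end{equation}

\begin{thm}[Efficiency of DMQ]\label{thm:main}
There is an absolute constant $c\in(0,1)$ for which the following holds. Let Assumptions~\ref{asmp:var}, \ref{asmp:lin} and~\ref{asmp:norm} hold, let $0<\eps\le c\,\gamma^4/(CKd)^2$ and $\delta\in(0,1)$, and use the parameters~\eqref{eq:params}.
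\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, repaired DMQ stops after at most $6HKB^2N=\widetilde O(HKd^6/\eps^2)$ trajectories and returns a policy with $V^{\hat\pi}(s_1)=V^*(s_1)$.
\item[(ii)] The same holds for printed DMQ, provided that Assumption~\ref{asmp:var} also covers the policies that are uniformly random up to some level and deterministic afterwards.
\end{enumerate}
\end{thm}

Here $\widetilde O$ hides logarithmic factors. For $\eps\le\poly(\gamma,1/C,1/d,1/H,1/K)$ and $\delta=\eps$, the bound is $\poly(1/\eps)$, which is the guarantee of Theorem~6.1 in~\cite{du2019}. The running time is also polynomial, since the oracle is the definiteness test~\eqref{eq:oracle} and each regression is a linear system.

In outline, an answer \True{} doubles a determinant, so it occurs fewer than $B$ times per level. An answer \False{} shows that the predictors at that level are accurate along the roll-out being checked. By the second moment argument, that roll-out is then flawless at that level. So the labels are unbiased, and the level being fitted becomes accurate in turn. Appendix~\ref{sec:proof} gives the details.

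\section{Discussion}
\label{sec:dis}
\paragraph{Strength of the Low Variance Condition}
Fix a deterministic policy $\pi$, and let $Z$ be any measurable set of level-$h$ states that each have a suboptimal action. We can alter $\pi$ at level $h$ so that it errs exactly on $Z$. Hence $\cD_h^\pi(Z)$ is zero or at least $1/C$. On the states where the choice of action affects the value, $\cD_h^\pi$ therefore consists of at most $C$ atoms. This explains why an argument designed for deterministic systems suffices.

\paragraph{Weaker Assumptions}
We apply Assumption~\ref{asmp:var} to hybrid policies that the algorithm need not run. If it were assumed only for the policies actually executed, or only up to an additive error, our argument would not apply, and an analysis with biased labels as in~\cite{du2019,wang2021} would be the natural tool. We do not know an equally short proof for the hypercontractive setting of~\cite{wang2021}.

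\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We give the main argument first and its three lemmas afterwards. We use Hoeffding's inequality~\cite{hoeffding1963} in the following form: an average of $n$ independent $[-1,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters satisfy
\begin{equation}\label{eq:B}
(1+B/\eps)^d<2^{B-1}\qquad\text{and}\qquad 12B\eps<\frac{\gamma^2}{2CK}.
\end{equation}
The first inequality holds because $1+B/\eps\le(4d/\eps)^2$. The second holds for small $c$, because $d\le\eps^{-1/2}$ gives $B\eps=O(d\sqrt\eps)=O(\sqrt c\,\gamma^2/(CK))$. At any moment of the run, let
\[
A_k=\eps I+\sum_{\pi\in\Pi_k}\Sigma_k^\pi .
\]
Steps 1 and 2 apply to both versions of DMQ.

\medskip\noindent\emph{Step 1: sampling error.}
In each pass we track the following sample averages: the matrices $\hS(\widetilde D_k)$; the average of $\phi\phi^\top$ for each policy in Line~\ref{line:states}; and, for each batch in Line~\ref{line:data},
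\[
\hM=\text{average of }\phi(s)\phi(s)^\top,\qquad \zeta=\text{average of }\big(y-Q^*(s,a)\big)\phi(s).
\]
Given the history before its batch is drawn, each is an average of at least $N$ i.i.d.\ terms, with at most $d^2$ entries, all in $[-1,1]$. Apply Hoeffding's inequality to each entry with $t=\eps/(2Bd)$ and take a union bound. With probability at least $1-\delta$, each of the first $T$ tracked averages is within $\eps/(2B)$ of its conditional mean in norm. The rest of the proof takes place on this event.

\medskip\noindent\emph{Step 2: termination.}
Consider the run for as long as $|\Pi_k|<B$ for all $k$. The main loop starts $H$ passes and each answer \True{} starts at most two, so there are at most $2HB$ passes. Each uses at most $3KBN$ trajectories and tracks at most $KB(H-1)+2K+B\le3KBH$ averages. Thus Step~1 covers all these averages.

By~\eqref{eq:oracle}, the oracle answers \False{} for $\mu$ at level $k$ exactly when
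\[
G:=\hS(\widetilde D_k)-2\big(\eps I+|\Pi_k|\,\hS(D_k)\big)\prec0 .
\]
By (F) and Step~1, $\norm{G-(\Sigma_k^\mu-2A_k)}\le(1+2|\Pi_k|)\,\eps/(2B)\le\eps$. So Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:answers}
\False\ \Longrightarrow\ \Sigma_k^\mu\preceq3A_k,
\qquad\qquad
\True\ \Longrightarrow\ \det(A_k+\Sigma_k^\mu)\ge2\det A_k .
\end{equation}
If some $\Pi_k$ were the first to reach size $B$, we would then have $2^{B-1}\eps^d\le\det A_k\le(\eps+B)^d$, contradicting~\eqref{eq:B}. Hence all sizes stay below $B$, and DMQ stops within $6HKB^2N$ trajectories.

\medskip\noindent\emph{Step 3: optimality of repaired DMQ.}
All policies in this version are deterministic. Call level $k$ \emph{accurate} if
\[
(\hat\theta_k^a-\theta_k^a)^\top A_k\,(\hat\theta_k^a-\theta_k^a)\le4B\eps\qquad\text{for all }a\in\cA.
\]
If also $\Sigma_k^\mu\preceq3A_k$, then each level-$k$ predictor has mean squared error at most $12B\eps$ under $\cD_k^\mu$. By~\eqref{eq:B} and Lemma~\ref{lem:key}, we obtain:
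\begin{itemize}
\item[($*$)] If level $k$ is accurate, $\mu$ is greedy at level $k$, and $\Sigma_k^\mu\preceq3A_k$, then $\mu$ is flawless at level $k$.
\end{itemize}

We show by downward induction on $h$ that every complete pass at level $h$ leaves level $h$ accurate. All answers in such a pass are \False, so the later levels do not change during it. They are accurate by (F) and the induction hypothesis. By~\eqref{eq:answers} and ($*$), every policy $\pi[h,a]$ used in Line~\ref{line:data} is flawless at all levels $k>h$. (For $h=H$ this is vacuous.) By~\eqref{eq:telescope}, the labels are unbiased: $\E[y\mid s]=Q^*(s,a)$ almost surely.

Thus $\zeta$ has conditional mean $0$, while $\hM$ has conditional mean $M=|\Pi_h|^{-1}\sum_{\pi\in\Pi_h}\Sigma_h^\pi$. Step~1 gives $\norm\zeta\le\eps$ and $\norm{\hM-M}\le\eps$. The normal equations of ridge regression read $(\hM+\eps I)\hat\theta_h^a=\hM\theta_h^a+\zeta$. By Lemma~\ref{lem:ridge}, the error $x=\hat\theta_h^a-\theta_h^a$ satisfies
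\[
x^\top A_hx=\eps\norm x^2+|\Pi_h|\,x^\top Mx\le4\eps(1+|\Pi_h|)\le4B\eps ,
\]
which completes the induction.

The run ends with a complete pass at level $1$. The start state is fixed, so $\Sigma_1^{\hat\pi}=\Sigma_1^{\pi_0}\preceq A_1$, and ($*$) shows that $a=\hat\pi(s_1)$ is an optimal action. Moreover, $\hat\pi$ generates the same trajectories as the policy $\pi_0[1,a]$ of that pass, which is flawless at all later levels. By~\eqref{eq:telescope}, $V^{\hat\pi}(s_1)=Q^*(s_1,a)=V^*(s_1)$. This proves (i).

\medskip\noindent\emph{Step 4: printed DMQ.}
Suppose that level $k$ is accurate, and let $\mu$ be uniformly random before level $k$ and greedy from there on. Then $\Sigma_k^\mu=\Sigma_k^{\pi_0}\preceq A_k$, so Lemma~\ref{lem:key} shows, as in ($*$), that $\mu$ is flawless at level $k$. Every policy $\pi$ satisfies $\cD_k^\pi\le K^{k-1}\cD_k^{\mu}$ as measures. Hence \emph{every} policy that is greedy at an accurate level is flawless there. Step~3 now goes through with this fact in place of the oracle's answers, since by (F) and induction the later levels are accurate whenever Line~\ref{line:data} is executed, and at the end of the run. This proves (ii).
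\end{proof}

\begin{lem}[Small Error Means No Mistakes]\label{lem:key}
Let $\mu$ be a deterministic policy that is greedy at level $k$ for functions $\{f^a\}_{a\in\cA}$. Suppose that
\[
\E_{s\sim\cD_k^\mu}\big[(f^a(s)-Q^*(s,a))^2\big]<\frac{\gamma^2}{2CK}\qquad\text{for all }a\in\cA .
\]
Then $\mu$ is flawless at level $k$. Under the hypothesis of Theorem~\ref{thm:main}(ii), $\mu$ may instead be uniformly random before level $k$.
\end{lem}

\begin{proof}
Let $s\sim\cD_k^\mu$, $X=\gap(s,\mu(s))$ and $p=\Prob[X>0]$. If $X>0$, the absolute errors of $f^{\mu(s)}$ and $f^{\pi^*(s)}$ at $s$ add up to at least $\gamma$, so $\sum_a(f^a(s)-Q^*(s,a))^2\ge\gamma^2/2$. Markov's inequality gives $p<1/C$.

Let $\nu$ follow $\mu$ through level $k$ and $\pi^*$ afterwards. Then $\cD_k^\nu=\cD_k^\mu$ and $V^*(s)-V^\nu(s)=X$. By Cauchy--Schwarz and Assumption~\ref{asmp:var} for $\nu$,
\[
(\E X)^2\le p\,\E[X^2]\le pC\,(\E X)^2 .
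\]
Since $pC<1$, we get $\E X=0$. As $X\ge0$, it vanishes almost surely.
\end{proof}

\begin{lem}[Ridge Regression]\label{lem:ridge}
Let $M,\hM\succeq0$ with $\norm{\hM-M}\le\eps$, and let $\norm\zeta\le\eps$ and $\norm\theta\le1$. If $(\hM+\eps I)\hat\theta=\hM\theta+\zeta$, then $x=\hat\theta-\theta$ satisfies $\norm x\le2$ and $x^\top Mx\le4\eps$.
\end{lem}

\begin{proof}
We have $(\hM+\eps I)x=\zeta-\eps\theta$, so $\eps\norm x^2\le x^\top(\hM+\eps I)x\le2\eps\norm x$. Hence $\norm x\le2$ and $x^\top Mx\le x^\top(\hM+\eps I)x\le4\eps$.
\end{proof}

\begin{lem}[Domination or Doubling]\label{lem:oracle}
Let $\Sigma\succeq0$ and $A\succeq\eps I$, and let $G$ be symmetric with $\norm{G-(\Sigma-2A)}\le\eps$. If $G\prec0$, then $\Sigma\preceq3A$. Otherwise $\det(A+\Sigma)\ge2\det A$.
\end{lem}

\begin{proof}
Since $\eps I\preceq A$, we have $\Sigma-3A\preceq G\preceq\Sigma-A$. The left inequality gives the first claim. If $G\not\prec0$, the right one gives $x\ne0$ with $x^\top\Sigma x\ge x^\top Ax$. Then $W=A^{-1/2}\Sigma A^{-1/2}\succeq0$ has an eigenvalue at least $1$, so $\det(A+\Sigma)=\det A\cdot\det(I+W)\ge2\det A$.
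\end{proof}

\section{Why the Repairs Are Needed}
\label{sec:examples}
The parameters chosen in~\cite{du2019} are
\[
\eps_t=\frac{\gamma^2\eps}{5H},\quad \eps_s=96C\eps^2d\log\frac d\eps,\quad \ridge=\eps^2,\quad\lambda_r=\eps^6,\quad N=\frac d{\lambda_r^2}\,\mathrm{polylog}\frac1\eps .
\]
We show that, with these values, omitting either repair makes the theorem false. Both examples have deterministic transitions, so Assumption~\ref{asmp:var} holds with $C=1$.

\begin{prop}[Uniform Initial Policy]\label{prop:lock}
Fix any $m\ge2$ and let $\eps=H^{-m}$. Run DMQ with uniformly random $\pi_0$ and the parameters above, with or without Line~\ref{line:restart}. There is an MDP satisfying Assumptions~\ref{asmp:var}--\ref{asmp:norm}, with $d=C=\gamma=1$, $K=2$ and $V^*(s_1)=1$, on which $V^{\hat\pi}(s_1)=0$ with probability tending to $1$ as $H\to\infty$.
\end{prop}

\begin{proof}
We use the standard combination lock. Level $h$ has states $g_h$ and $b_h$, with features $1$ and $0$, and $s_1=g_1$. Action $2$ at $g_h$ leads to $g_{h+1}$ if $h<H$, and pays $1$ if $h=H$. All other transitions lead to $b_{h+1}$, and all other rewards are $0$. Thus $\theta_h^1=0$ and $\theta_h^2=1$.

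Consider a fictitious run in which all rewards are replaced by $0$ and all answers by \False. All its estimates vanish, so its greedy policy always plays action $1$ and has value $0$. The real run coincides with it unless a reward or an answer was actually altered.

The fictitious run has $5HN=\poly(H)$ trajectories, each of which earns a reward with probability at most $2^{1-H}$. It makes at most $H^2$ oracle calls. In a call at level $k$, the frequencies $\hat p$ and $\hat q$ of $g_k$ in $D_k$ and $\widetilde D_k$ are independent, with means $p=2^{1-k}$ and $q\le2p$. For large $H$ we have $\eps_t/\eps_s\ge3$, so the answer \True{} requires $\hat q-3\hat p\ge3\lambda_r$. The left side has mean at most $-p$ and variance at most $11p/N$. By Chebyshev's inequality, this event has probability at most
\[
\frac{11p}{N(p+3\lambda_r)^2}\le\frac1{N\lambda_r}=O(\eps^6).
\]
A union bound over the trajectories and the calls finishes the proof.
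\end{proof}

\begin{prop}[No Restart]\label{prop:stale}
Run DMQ with $\pi_0\equiv1$ and without Line~\ref{line:restart}. Suppose that $1<\eps_t/\eps_s\le1/\lambda_r$, which holds for small $\eps$ both for the parameters above and for~\eqref{eq:params}. There is an MDP satisfying Assumptions~\ref{asmp:var}--\ref{asmp:norm}, with $d=H=K=3$ and $\gamma=1/4$, on which $V^{\hat\pi}(s_1)=V^*(s_1)-1/4$ with probability at least $2/3$.
\end{prop}

\begin{proof}
Actions $1,2,3$ lead from $s_1$ to $u,v,w$ respectively, and action $2$ pays $1/2$. Action $j$ leads from $v$ to $z_j$, and all actions lead from $u$ and $w$ to $z_0$. At $u$, every action pays a uniformly random amount in $[0,1/2]$. At $z_1,z_2,z_3$, action $2$ pays $1/4$. All other rewards are $0$. With $e_1,e_2,e_3$ the standard basis, let
\[
\phi(s_1)=\phi(u)=\phi(v)=e_1,\qquad\phi(w)=e_2,\qquad\phi(z_0)=0,\qquad\phi(z_j)=e_j .
\]
All actions at $u$ and $v$ have optimal value $1/4$, so $Q^*$ is linear, and $V^*(s_1)=3/4$.

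The first call of $\Learn(2)$ sees only $u$ at level $2$, and the reward noise makes the greedy action $J$ at $v$ uniformly random. In $\Learn(1)$, action $1$ triggers no nested call. Action $2$ triggers only $\Learn(3)$, which sees only $z_0$ and $z_J$. Action $3$ triggers only $\Learn(2)$, after which the greedy action $J'$ at $v$ is independent of $J$.

At $s_1$, the labels of action $2$ are at least $1/2$ and the others are almost surely smaller, so $\hat\pi$ moves to $v$ and then to $z_{J'}$. With probability $2/3$ we have $J'\ne J$. In that case all predictions at $z_{J'}$ are zero, $\hat\pi$ plays action $1$ there, and its value is $1/2$.
\end{proof}

\end{document}
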